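\documentclass[12pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\CnP}{\textsf{C\&P}}

\title{Adversarial Multi-Player Bandits: A Simple Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $K$ players who share $N$ arms for $T$ rounds, cannot communicate, and are penalized when they collide. Alatur, Levy and Krause showed that an efficient algorithm attains regret $\tO(K^{4/3}N^{2/3}T^{2/3})$ against an oblivious adversary. We give an elementary proof of their guarantee, with the same constants and with $K$ in place of $K^{4/3}$. One player occasionally adds a randomly chosen loss to the score of its arm, and the team plays the $K$ arms of lowest score. The analysis needs no exponential weights, no variance bound and no outside theorem. An appendix proves the original bound directly for the original algorithm as well.
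\end{abstract}

\section{Introduction}
In an adversarial Multi Armed Bandit (MAB) problem, a learner repeatedly selects an arm and sees only that arm's loss, which may vary arbitrarily over time. Radio devices that share a set of channels face a Multi-player version of this problem. Two devices on the same channel both fail, and they have no separate link on which to agree who goes where.

\citet*{ALK} answered a question of \citet{RSS} by giving an efficient algorithm for this setting, called Coordinate \& Play (\CnP). Their main theorem (Theorem 4.1 of the arXiv version) bounds its regret, for $K$ players, $N$ arms and $T$ rounds, by
\begin{equation}\label{eq:alk}
\E[R_T]\le 4K^{4/3}N^{2/3}(\log N)^{1/3}T^{2/3}+2eK^2\log T .
\end{equation}
The proof runs EXP3 on all $\binom NK$ sets of arms. It computes the mean and second moment of an importance-weighted estimator, inserts them into the EXP3 bound of \citet{Exp3}, and then applies the blocking theorem of \citet{ADT}. Efficiency is obtained from sampling algorithms for determinantal point processes \citep{KT}.

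In this work we show that the guarantee needs none of these steps. We prove \eqref{eq:alk}, with $K^{4/3}$ lowered to $K$, for a simpler algorithm in the same model (Theorem~\ref{thm:main}). Since the original statement names a particular algorithm, Appendix~\ref{app:cnp} also gives a short proof of \eqref{eq:alk} for \CnP{} itself, with its original parameters. The main text does not depend on the appendix.

The key idea is to make what the team \emph{observes} independent of what it \emph{plays}. In each block of rounds, a coordinator probes one uniformly random arm at one uniformly random time. If the team intends to play that arm, she assigns it to herself, so a probe never collides. Learning then reduces to two facts about a list of scores that changes in one entry at a time: a telescoping inequality, and the fact that a uniform random number rarely lies in a given short interval.

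\paragraph{Related Work}
\citet{BV} obtained regret of order $T^{3/4}$ for adversarial Multi-player bandits. \citet{SS} keep the learner of \CnP{} and its analysis, and send assignments in binary. They list $\tO(K^{4/3}N^{1/3}T^{2/3})$ as the rate of this approach when collisions are observed. \citet{BLPS} reached $\tO(\sqrt T)$ for two players, and \citet{Gan} recently obtained $\tO(K^{3/2}\sqrt{NT})$ for any number of labeled players, even when collisions are not announced. These last two proofs also use exponential weights on sets, together with lazy resampling, two-way communication and a derandomization step. We aim for a simple proof and do not compete with these rates.

Our ingredients are known. The coordinator, the followers and the two-phase blocks are from \citet{ALK}. We also follow their treatment of ranking, which goes back to \citet{RSS}. Sending bits by collisions is due to \citet{BP}, and \citet{Wang} let a single player do all the exploration in the stochastic case. The learner is Follow the Perturbed Leader \citep{Hannan,KV}, and Steps 2 and 3 in Lemma~\ref{lem:meta} specialize the analysis of Kalai and Vempala. Feeding this learner with random exploration samples is an idea of \citet{AK} and \citet{MB}. What we add is the collision-free probe, and the observation that one such probe per block already gives \eqref{eq:alk}.

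\section{Background and Setting}

\subsection{Notation}
We write $[N]=\{1,\dots,N\}$, and $\log$ is the natural logarithm. A \emph{$K$-set} is a subset of $[N]$ of size $K$. For $v\in\mathbb R^N$ and $S\subseteq[N]$, let $v(S)=\sum_{i\in S}v_i$.

\subsection{K-Player MAB Setting}
The model is that of \citet{ALK}. In every round $t\in[T]$ the arms have losses $l^t\in[0,1]^N$, and the $K$ players simultaneously select one arm each.
\begin{enumerate}
\item A player who is alone on arm $i$ pays $l_i^t$ and observes this value.
\item A player who shares her arm pays $1$ and is told that she collided.
\end{enumerate}
The regret is
\[
R_T=(\text{total paid by all players})-\min_{K\text{-sets }I}\ \sum_{t=1}^T l^t(I),
\]
and $I^*$ denotes a minimizing set. Each round contributes at most $K$, so $R_T\le KT$.

\paragraph{Adversary}
The adversary is oblivious, so we treat $l^1,\dots,l^T$ as fixed. If a schedule runs past round $T$, we analyze it to its end with $l^t=0$ for $t>T$. This can only increase the regret.

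\paragraph{Further assumptions}
The players know $K$, $N$ and $T$, where $1\le K<N<T$. They have private randomness only, and they start without labels.

\section{Idealized Setting: A Single Metaplayer}
We begin with one \emph{metaplayer} who controls the whole team. Let $P_1,\dots,P_B$ be fixed, successive, disjoint periods of $\tau$ rounds each. During $P_b$ the metaplayer holds a $K$-set $S_b$, and she may look at the loss of one arm in one round. We call this look a \emph{probe}. Her strategy is Algorithm~\ref{alg:meta}.

\begin{algorithm}[ht]
\caption{Metaplayer}\label{alg:meta}
\begin{algorithmic}[1]
\State Draw scores $s^1_1,\dots,s^1_N$ independently and uniformly from $[0,M]$, where $M=\sqrt{2B/K}$
\For{$b=1$ {\bfseries to} $B$}
\State Let $S_b$ consist of the $K$ arms with the lowest scores $s^b_i$, breaking ties by index
\State Draw $(i_b,t_b)$ uniformly from $[N]\times P_b$, independently of all earlier draws
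\State Hold $S_b$ during $P_b$, and probe $x_b=l_{i_b}^{t_b}$
\State Obtain $s^{b+1}$ from $s^b$ by adding $x_b$ to the score of arm $i_b$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:meta}
Algorithm~\ref{alg:meta} satisfies
\[
\E\sum_{b=1}^B\sum_{t\in P_b}\big(l^t(S_b)-l^t(I^*)\big)\le N\tau\sqrt{2KB}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: only the probes matter.} The pair $(i_b,t_b)$ is uniform on $N\tau$ values and independent of $S_b$. Hence the left-hand side equals
\begin{equation}\label{eq:sample}
N\tau\cdot\E\sum_{b=1}^B x_b\big(\ind{i_b\in S_b}-\ind{i_b\in I^*}\big).
\end{equation}

\emph{Step 2: the next set does well.} Define $S_{B+1}$ from $s^{B+1}$ by the same rule. Since $S_b$ minimizes $s^b(\cdot)$ over $K$-sets,
\[
x_b\ind{i_b\in S_{b+1}}=s^{b+1}(S_{b+1})-s^b(S_{b+1})\le s^{b+1}(S_{b+1})-s^b(S_b).
\]
The right-hand side telescopes, and scores are nonnegative, so
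\begin{equation}\label{eq:leader}
\sum_{b=1}^B x_b\ind{i_b\in S_{b+1}}\le s^{B+1}(S_{B+1})\le s^{B+1}(I^*)
=s^1(I^*)+\sum_{b=1}^B x_b\ind{i_b\in I^*}.
\end{equation}

\emph{Step 3: the probed arm rarely drops out.} Condition on all the probes and on the initial scores of the arms other than $i_b$. This fixes $x_b$. It also fixes $\theta$, the $K$-th lowest score among those other arms, which is the same in $s^b$ and $s^{b+1}$. The score $s^b_{i_b}$ is still uniform on an interval of length $M$, because the probes are independent of $s^1$. The event $i_b\in S_b\setminus S_{b+1}$ requires $\theta-x_b\le s^b_{i_b}\le\theta$, so it has probability at most $1/M$.

By Step 3, replacing $S_{b+1}$ with $S_b$ on the left of \eqref{eq:leader} adds at most $B/M$ in expectation. As $\E[s^1(I^*)]=KM/2$, the quantity \eqref{eq:sample} is at most $N\tau\,(KM/2+B/M)=N\tau\sqrt{2KB}$.
\end{proof}

\section{Multi-Player MABs without Communication}
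We now let the $K$ players carry out Algorithm~\ref{alg:meta} on their own. They first acquire ranks and then play $B$ blocks.

\paragraph{Ranking}
For $T_R=\lceil eK\log T\rceil$ rounds the players run Musical Chairs \citep{RSS}. In each round, an unranked player picks an arm $r\in[K]$ uniformly at random. If she is alone there, she takes rank $r$ and remains on that arm until round $T_R$. No rank can therefore be taken twice. Ranking \emph{succeeds} if everyone obtains a rank. If it fails, a player whose instructions are undefined may act arbitrarily.

\paragraph{Coordinate and Probe}
Player $1$ is the \emph{coordinator} and the others are \emph{followers}. Let $m=\lceil\log_2N\rceil$. A block consists of $(K-1)m$ rounds of coordination, followed by $\tau$ rounds that form the period $P_b$. The coordinator runs Algorithm~\ref{alg:meta} on these periods, as described in Algorithm~\ref{alg:block}.

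\begin{algorithm}[ht]
\caption{Block $b$}\label{alg:block}
\begin{algorithmic}[1]
\State \textbf{Assign.} The coordinator computes $S_b$ and draws $(i_b,t_b)$. She lists $S_b$ as $a_1,\dots,a_K$, taking $a_1=i_b$ if $i_b\in S_b$.
\State \textbf{Coordinate.} Every follower $r$ stays on arm $r$. For $r=2,\dots,K$ in turn, the coordinator spells out the $m$ binary digits of $a_r-1$, playing arm $r$ for a one and arm $1$ for a zero.
\State \textbf{Play.} During $P_b$ every player $r$ plays $a_r$, except that in round $t_b$ the coordinator plays $i_b$. She adds the loss of that round to the score of $i_b$.
\end{algorithmic}
\end{algorithm}

During her $m$ rounds, follower $r$ collides exactly at the ones, so she learns $a_r$. No follower is assigned $i_b$, so the coordinator does observe $l^{t_b}_{i_b}$. After a successful ranking, the sets $S_b$ are thus exactly those of Algorithm~\ref{alg:meta}.

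\begin{theorem}\label{thm:main}
Let $\lambda=\big(T/(N^2\log N)\big)^{1/3}$, $\tau_0=2K\lambda\log N$ and $B_0=T/\tau_0$. If the players run the ranking and then $B=\lceil B_0\rceil$ blocks of Algorithm~\ref{alg:block} with $\tau=\lceil\tau_0\rceil$, then
\[
\E[R_T]\le 4KN^{2/3}(\log N)^{1/3}T^{2/3}+2eK^2\log T .
\]
In particular, \eqref{eq:alk} holds.
\end{theorem}

\begin{proof}
The first term of the bound is $4KT/\lambda$. Since $R_T\le KT$, we may assume $\lambda>4$.

\textbf{Case 1: Ranking fails.} While a given player is unranked, some arm of $[K]$ has no owner. In each such round she is alone on that arm with probability at least $\frac1K(1-\frac1K)^{K-1}\ge\frac1{eK}$. By a union bound, ranking fails with probability at most $Ke^{-T_R/(eK)}\le K/T$. This case therefore contributes at most $K^2$ to $\E[R_T]$. Together with the cost of the ranking rounds themselves, and using $T\ge3$, this is at most
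\begin{equation}\label{eq:rank}
K^2+KT_R\le K^2+K+eK^2\log T\le 2eK^2\log T .
\end{equation}

\textbf{Case 2: Ranking succeeds.} The coordinator's later draws are independent of the ranking, so Lemma~\ref{lem:meta} applies. In a round $t\in P_b$ the team pays $l^t(S_b)$, plus at most $1$ if $t=t_b$. Coordination and the probe thus add at most $K(K-1)m+1\le K^2m$ per block. Also $m\le2\log N$: check $N\le6$ directly, and use $m\le1+\log_2N$ for $N\ge7$. The expected regret of the blocks is therefore at most
\[
N\tau\sqrt{2KB}+2K^2B\log N .
\]
Since $B_0=N^2\lambda^2/(2K)$, this expression equals $2KT/\lambda+KT/\lambda$ at $(\tau_0,B_0)$. As $\lambda>4$, both $\tau_0$ and $B_0$ exceed $5$. Rounding them up multiplies the expression by at most $(6/5)^{3/2}<4/3$, so it stays below $4KT/\lambda$. Adding \eqref{eq:rank} completes the proof.
\end{proof}

\textbf{Remark:} Every player selects an arm in every round. The option of staying quiet, which \citet{ALK} introduce and later remove, is never used.

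\subsection{Efficient Implementation}
The coordinator stores $N$ scores. In each block she updates one of them and selects the $K$ lowest, which takes $O(N)$ arithmetic operations. The sampler of \CnP{} takes $O(NK)$ per block. A follower only has to read an $m$-digit number.

\section{Discussion and Conclusions}
The guarantee of \citet{ALK} follows from one random probe per block and a randomly initialized list of scores. Because the probes do not depend on the scores, the probability of playing an arm never has to be computed or divided by. The argument relies on the losses being fixed in advance. Some such restriction is necessary: without shared randomness, an adaptive adversary can force linear regret \citep{BLPS}. It would be interesting to find an equally short proof of a $\sqrt T$ rate.

\appendix
\section{Appendix: A Direct Analysis of \CnP}\label{app:cnp}
Here we prove \eqref{eq:alk} for the algorithm of \citet{ALK} itself. We apply the potential method of \citet{Exp3} to the real game. The potential is affine in the single weight that changes in a block, and this lets us skip the idealized game, the variance computation over sets and the blocking theorem.

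\paragraph{The algorithm}
In this appendix let $\tau_0=(K^2NT/\log N)^{1/3}$, $\tau=\lceil\tau_0\rceil$ and $\eta=\sqrt{\tau\log N/(TN)}$. These are the original parameters, with lengths rounded up to integers. After the ranking, \CnP{} plays $B=\lfloor T/\tau\rfloor$ blocks of $\tau$ rounds, and then random arms in the at most $\tau-1$ remaining rounds. The coordinator keeps weights $w_i$, initially $1$. Block $b$ runs as follows.
\begin{enumerate}
\item She draws a $K$-set $S$ with probability $\prod_{i\in S}w_i/W$, where $W=\sum_{|I|=K}\prod_{i\in I}w_i$. She lists it in uniformly random order as $a_1,\dots,a_K$. Write $J=a_1$, and let $q_i$ be the probability that $i\in S$, given the past.
\item For $r=2,\dots,K$ in turn, $N$ rounds are given to follower $r$, while the other followers stay quiet (they select no arm and pay $1$). The coordinator waits on $a_r$ and follower $r$ scans the arms. Once they collide, the follower stays on $a_r$ and the coordinator moves to $J$.
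\item For the rest of the block, called the Play phase, every player $r$ plays $a_r$.
\item Let $\tau x_b$ be the total loss that the coordinator observed on $J$ in the block, so that $x_b\in[0,1]$. She multiplies $w_J$ by $\exp(-\eta Kx_b/q_J)$.
\end{enumerate}

\begin{theorem}[\citealp{ALK}]
The algorithm \CnP{} satisfies \eqref{eq:alk}.
\end{theorem}

\begin{proof}
The first term of \eqref{eq:alk} is $4D$, where
\[
D=K^2NT/\tau_0=K\sqrt{\tau_0TN\log N}=\tau_0^2\log N .
\]
If $\tau_0\le4KN$, then $R_T\le KT\le4D$. So assume $\tau_0>4KN$. Then item 2 fits into a block, and $\tau\le\frac98\tau_0$. The ranking and its possible failure are paid for by \eqref{eq:rank}. Item 2 costs at most $BK^2N\le D$ in total, and the final rounds cost at most $K\tau_0\le D$. It remains to bound the regret of the Play phases by $2D$, given a successful ranking. In doing so we may subtract the loss of $I^*$ over whole blocks, since the team's full loss in item 2 has already been counted.

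The order of $S$ is uniform, so the team's expected loss in a Play phase is $K$ times the coordinator's. It is therefore at most $K\tau\,\E[x_b]$. Let $L_i^b$ be the total loss of arm $i$ over block $b$, and note that $\tau x_b\le L^b_J$.

The terms of $W$ that contain $w_J$ sum to $q_JW$. By $\log(1-y)\le-y$ and $1-e^{-u}\ge u-u^2/2$ for $u\ge0$, block $b$ changes $\log W$ by
\[
\log\Big(1-q_J\big(1-e^{-\eta Kx_b/q_J}\big)\Big)\le-\eta Kx_b+\frac{\eta^2K^2}{2q_J}.
\]
Given the past, $J=i$ with probability $q_i/K$. Hence $\E[1/q_J]=N/K$, and block $b$ lowers $\log w_i$ by at most $\eta L_i^b/\tau$ in expectation. Initially $W\le N^K$, and at all times $W\ge\prod_{i\in I^*}w_i$. The final value of $W$ thus satisfies
\[
-\frac\eta\tau\sum_{b=1}^BL^b(I^*)\le\E[\log W]\le K\log N-\eta K\sum_{b=1}^B\E[x_b]+\frac{\eta^2KNB}2 .
\]
Multiplying by $\tau/\eta$ and using $B\tau\le T$, we conclude that
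\[
\sum_{b=1}^B\big(K\tau\,\E[x_b]-L^b(I^*)\big)\le\frac{K\tau\log N}\eta+\frac{\eta KNT}2
=\frac32K\sqrt{\tau TN\log N}\le2D .\qedhere
\]
\end{proof}

\end{document}
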